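# FINITE-SAMPLE SUFFICIENT DIMENSION REDUCTION WITH WEAK DIRECTIONS FOR TIME-TO-EVENT DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* We propose a single criterion that gives the structural dimension $d$, a confidence set for the central subspace, and a smoothing parameter for right-censored data, with nonasymptotic guarantees for all three. We assume conditionally independent censoring, finite follow-up, a known bound on $d$, and a known bound on a Sobolev norm of the hazard as a function of the indices. The order $s$ of this norm is unknown within a prescribed compact range above $d/2$. The censoring law is otherwise arbitrary, and the law of the $p$ covariates is subject only to a tail bound. Let $\alpha$ be the error level and $\ell=p\log n+\log(1/\alpha)$. The dimension is recovered once the squared strength of the weakest direction exceeds a multiple of $(\sqrt\ell/n)^{4s/(4s+d)}+\ell/n$. This order is minimax when $d<p$ and $\ell\le n^{1-\epsilon_0}$ for some $\epsilon_0>0$. When the dimension is recovered, the conditional cumulative hazard is estimated with squared error of order $n^{-2s/(2s+d)}+\ell/n$ on the population at risk. For $s$ above $d/2+1$, we bound the size of the confidence set under weak identification, and show that the power of the identification strength in the bound is sharp. We also show that the range of adaptation cannot be extended below $d/2$.

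*Key words and phrases:* Central subspace, confidence set, counting process, minimax separation, structural dimension, weak identification.

## 1. Introduction

The usual regression models for a censored survival time fix in advance how the covariates act on the outcome. Sufficient dimension reduction (Li (1991)) assumes only that they act through a few linear indices. One must then learn the number of indices, their span, and the amount of smoothing. These tasks become harder when one of the directions has a weak effect.

For uncensored data, the structural dimension has been selected by sequential tests (Li (1991)), information criteria (Ma and Zhang (2015)), and cross-validation (Huang and Chiang (2017)). Yu et al. (2026) control overestimation asymptotically by comparing cross-fitted risks. Their bound on underestimation is informative when the gap in risk is of larger order than $n^{-1/2}$. When the candidate variables or direction are given, minimax tests were obtained by Comminges and Dalalyan (2013) and Lundborg et al. (2024). Serdyukova (2026) shows that an unknown orientation costs a logarithmic factor in pointwise estimation.

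For censored data, Xia, Zhang and Xu (2010) used inverse weighting. Sun et al. (2019) avoided it through counting process estimating equations, and Zhao, Ma and Lu (2022) attained the efficiency bound for a known dimension. The work closest to ours is Huang and Chan (2020), who minimize one cross-validation criterion over the dimension, the basis, and the bandwidth. Their Theorem 1 states consistency of the dimension, the rate of the bandwidth, and asymptotic normality of the basis. It concerns a fixed distribution and a fixed $p$. It also requires more than $d/2+3$ derivatives of index densities and of conditional moments that involve the censoring law.

In this work, we give a uniform, finite-sample counterpart of each of the three assertions. We require a bounded hazard with more than $d/2$ Sobolev derivatives in the indices, and one more derivative for the size of the confidence set. No smoothness or positivity is required of the covariate law or the censoring law, and $p$ may grow. For fixed $p$, the dimension is recovered at a squared signal of order $(\sqrt{\log n}/n)^{4s/(4s+d)}$, which is optimal when $d<p$. This order is $o(n^{-2/3})$, and is polynomially smaller than the rate $n^{-2s/(2s+d)}$ for estimating the link. We know of no earlier determination of this boundary for censored data.

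A different criterion is needed, because the population least squares criterion of Huang and Chan (2020) takes the same value at every index matrix (Proposition 1). Ours rests on an identity for Aalen's (1989) least squares regression on shrinking risk sets (Proposition 2). Several other ingredients are borrowed. Learning a test direction on one half of the sample and residualizing it on the other follows Lundborg et al. (2024). The logarithmic transformation is from Catoni (2012), and the effective dimension is that of Caponnetto and De Vito (2007). Choosing the smoothest model that is not rejected is in the spirit of Lepskii (1991).

Section 2 describes the model, and Section 3 gives the estimator and the main theorem. Lower bounds follow in Section 4, and limitations are discussed in Section 5. The proofs are in the Appendix.

## 2. The Dimension Reduction Model and the Strength of a Direction

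Let $T$ be the failure time, $C$ the censoring time, and $\mathbf X\in\mathbb R^p$ the covariates. The end of follow-up is rescaled to one, so that $C\le1$. We observe $n$ independent copies of $(Y,\delta,\mathbf X)$, where $Y=T\wedge C$ and $\delta=1(T\le C)$. Put $N_t=1(Y\le t,\delta=1)$ and $R_t=1(Y\ge t)$. The conditional hazard and cumulative hazard of $T$ are $\lambda(t\mid\mathbf x)$ and $\Lambda(t\mid\mathbf x)$.

Fix $\eta\in(0,1]$ and let $s_k=k/2+\eta$. For a function $g$ on $\mathbb R^k$ with Fourier transform $\mathcal Fg$, define

$$\|g\|_{k,\sigma}^2=c_k\int(1+\|\xi\|^2)^\sigma|\mathcal Fg(\xi)|^2\,d\xi .$$

The constant $c_k$ is chosen so that, for $\sigma\ge s_k$, the resulting Sobolev space $\mathbb H_{k,\sigma}$ has reproducing kernel

$$\mathcal K_{k,\sigma}(u,v)=\frac{\int(1+\|\xi\|^2)^{-\sigma}\cos\{\xi^{\rm T}(u-v)\}\,d\xi}{\int(1+\|\xi\|^2)^{-s_k}\,d\xi}\le1 .$$

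These norms are rotation invariant and increase with $\sigma$. For $k=0$, the space is $\mathbb R$ and the kernel is one. Let $\varphi(u)=u/(1+\|u\|^2)^{1/2}$, a 1-Lipschitz diffeomorphism onto the open unit ball.

We write $\mathcal P(d,s,L)$ for the set of laws satisfying the following conditions.

**A1.** $T$ and $C$ are independent given $\mathbf X$.

**A2.** For some $p\times d$ matrix $B_0$ with orthonormal columns,
$$\lambda(t\mid\mathbf X)=g_t\{\varphi(B_0^{\rm T}\mathbf X)\},\qquad 0\le t\le1 ,$$
where $g_t(u)$ is jointly measurable and continuous in $u$, with $\sup|g_t|\le L$ and $\|g_t\|_{d,s}\le L$.

For bounded covariates, A2 is ordinary Sobolev smoothness in the indices. For unbounded covariates, it also imposes regularity at infinity. No smoothness in $t$ is assumed.

We measure the lack of fit of a matrix $A$ by

$$\Delta^2(A)=\sup_{0\le t\le1}\ \inf_g\ E\big[R_t\{\Lambda(t\mid\mathbf X)-g(A^{\rm T}\mathbf X)\}^2\big],$$

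where $g$ ranges over all measurable functions. The strength $\Delta_d$ of the weakest direction is the infimum of $\Delta(A)$ over matrices with fewer than $d$ columns, with $\Delta_0=\infty$. Under A2, $\Delta_d>0$ implies that $d$ is the structural dimension on $[0,1]$.

To relate this to Huang and Chan (2020), let $U=A^{\rm T}\mathbf X$ and $\Lambda_A(t,U)=\int_0^t dE(N_u\mid U)/E(R_u\mid U)$. This is the limit of their kernel estimator at $A$. With $F_Y$ the distribution of $Y$, their signal is

$$b_0^2(A)=\int E\{\Lambda(Y\wedge t\mid\mathbf X)-\Lambda_A(Y\wedge t,U)\}^2\,dF_Y(t).$$

**Proposition 1.** *Under A1 and A2, for every $A$ and $t$,*

(a) $E\{N_t-\Lambda_A(Y\wedge t,U)\}^2=E(N_t)$;

(b) $b_0^2(A)\le2L\Delta(A)$.

By (a), their population criterion (3.1) does not depend on $A$. Their decomposition (3.2) omits a cross term that cancels its last two terms, and we therefore use no result from that paper. By (b), their separation condition, that $b_0^2$ is bounded away from zero in lower dimensions, implies $\Delta_d>0$.

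## 3. The Proposed Estimator

Besides $\eta$, the inputs are a maximal dimension $\bar d\le p$, a maximal smoothness $\bar s\ge s_{\bar d}$, a bound $L\ge1$, and a level $\alpha\in(0,1)$.

Let $\epsilon_n=n^{-2-4/\eta}$. Let $\mathcal G_k$ be an $\epsilon_n$-net, in operator norm, of the $p\times k$ matrices with orthonormal columns, with $|\mathcal G_k|\le(3/\epsilon_n)^{pk}$. The set $\mathcal G_0$ contains only the empty matrix. Put $\mathcal G=\bigcup_{k\le\bar d}\mathcal G_k$ and

$$z=\log(n^5|\mathcal G|^2/\alpha),\qquad\mu_0=16z .$$

The grids of ridge parameters and of smoothness orders are

$$\mathcal M=\{2^l\mu_0:0\le l\le\log_2n\},\qquad\Sigma_k=\{s_k+l/\log n:l\ge0\}\cap[0,\bar s],$$

with $l$ an integer. For $B\in\mathcal G_k$, write $\Psi_{B,\sigma}(\mathbf x)=\mathcal K_{k,\sigma}\{\varphi(B^{\rm T}\mathbf x),\cdot\}$.

Split the sample into halves $I_1,I_2$ of size $m=\lfloor n/2\rfloor$. For $a=1,2$, let $\mathbf N_a$ be the vector of counting processes in $I_a$, and let $\mathbf R_a(t)=\mathrm{diag}(R_{it}:i\in I_a)$. The intensity vector is $\boldsymbol\lambda_a(t)=\{R_{it}\lambda(t\mid\mathbf X_i)\}_{i\in I_a}$. We often omit the time argument.

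A *working model* is $w=(A,\sigma,\nu)\in\mathcal G_k\times\Sigma_k\times\mathcal M$. Define

$$\Phi_a(t)g=\{R_{it}\langle g,\Psi_{A,\sigma}(\mathbf X_i)\rangle\}_{i\in I_a},\qquad Q_a=\mathbf R_a-\Phi_a(\Phi_a^*\Phi_a+\nu)^{-1}\Phi_a^* .$$

Thus $Q_a(t)$ returns the residuals of a ridge regression on the risk set, and

$$\|y\|_{Q_a}^2:=y^{\rm T}Q_ay=\min_g\{\|\mathbf R_ay-\Phi_ag\|^2+\nu\|g\|^2\}.\tag{3.1}$$

In particular, $0\preceq Q_a\preceq I$, and $Q_a(t)$ decreases in $t$. The ridge version of Aalen's estimator is

$$\widehat G_w(t)=\int_0^t(\Phi_2^*\Phi_2+\nu)^{-1}\Phi_2^*\,d\mathbf N_2 .$$

Let $\widehat\Lambda_w(t,\mathbf x)$ be the value of $\widehat G_w(\lfloor nt\rfloor/n)$ at $\varphi(A^{\rm T}\mathbf x)$, truncated to $[0,L]$.

Let $G(t)$ be the same integral with $d\mathbf N_2$ replaced by $\boldsymbol\lambda_2\,du$. Put

$$\boldsymbol\Lambda(t)=\int_0^t\boldsymbol\lambda_2\,du,\qquad e(t)=\int_0^tQ_2\boldsymbol\lambda_2\,du,\qquad\mathcal E(t)=\|e(t)\|^2+\nu\|G(t)\|^2 .$$

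**Proposition 2.** *For every $t$ and every realization of the risk sets,*

$$\mathbf R_2(t)e(t)=\mathbf R_2(t)\boldsymbol\Lambda(t)-\Phi_2(t)G(t),\qquad\int_0^t\boldsymbol\Lambda^{\rm T}Q_2\boldsymbol\lambda_2\,du=\tfrac12\mathcal E(t).$$

Hence, if the residuals are weighted by the cumulative hazard, their drift is half a penalized sum of squared errors, whatever the censoring pattern. Our criterion uses the first half of the sample to estimate this weight.

A *candidate* for $w$ is $j=(B,\iota,\sigma',\mu)$. Here $B\in\mathcal G_{k'}$ with $1\le k'\le\bar d$, $\sigma'\in\Sigma_{k'}$, and $\mu\in\mathcal M$ with $\mu\ge\nu$. The value $\iota=0$ is always allowed, and $\iota=1$ is allowed when $k'=k$. Set

$$\Xi_i=\Psi_{B,\sigma'}(\mathbf X_i)-\iota\Psi_{A,\sigma'}(\mathbf X_i),\qquad F_a(t)g=(R_{it}\langle g,\Xi_i\rangle)_{i\in I_a}.$$

Candidates with $\iota=0$ detect omitted directions, and those with $\iota=1$ detect small rotations. With $\theta=\nu/(24L\mu)$, define

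$$f_j(t)=\theta F_2(t)\int_0^t(F_1^*Q_1F_1+\mu)^{-1}F_1^*Q_1\,d\mathbf N_1 .$$

Let $\psi(y)=\log(1+y+y^2/2)$, applied coordinatewise. The criterion is

$$\mathrm{LF}(w)=\frac1{L\nu}\max_j\sup_{t\le1}Z_j(t),\qquad Z_j(t)=\int_0^t\psi(Q_2f_j)^{\rm T}d\mathbf N_2-L\int_0^t\|f_j\|_{Q_2}^2\,du .$$

Each $Z_j$ can be computed from kernel matrices of order at most $n$. Let $\nu_{k,\sigma}$ be the least element of $\mathcal M$ that is at least $n^{k/(2\sigma+k)}$.

**Step a.** Form $\mathcal C=\bigcup_{k\le\bar d}\{A\in\mathcal G_k:\mathrm{LF}(A,s_k,\mu_0)\le1\}$.

**Step b.** Let $\widehat d$ be the least $k$ for which $\mathcal C\cap\mathcal G_k$ is nonempty.

**Step c.** Among $A\in\mathcal C\cap\mathcal G_{\widehat d}$ and $\sigma\in\Sigma_{\widehat d}$ with $\mathrm{LF}(A,\sigma,\nu_{\widehat d,\sigma})\le1$, choose a pair $(\widehat B,\widehat\sigma)$ with the largest $\sigma$. Let $\widehat\Lambda$ be the corresponding $\widehat\Lambda_w$.

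A fixed default is used if a set in Step b or Step c is empty. Write $\Pi_A$ for the projection onto $\mathrm{span}(A)$, and put $\widehat\kappa=\|n^{-1}\sum_i\mathbf X_i\mathbf X_i^{\rm T}\|$ and

$$\ell=p\log n+\log(1/\alpha),\qquad r_n=\Big(\frac{\sqrt\ell}{n}\Big)^{4s/(4s+d)}+\frac\ell n .$$

**Theorem 1.** *There are constants $K$ and $n_0$, depending only on $(\bar d,\bar s,\eta)$, with the following property. Let $n\ge n_0$, $0\le d\le\bar d$, and $d/2+\eta\le s\le\bar s$, and let the law belong to $\mathcal P(d,s,L)$. With probability at least $1-\alpha-n\,\mathrm{pr}(\|\mathbf X\|>n^2)$, all of the following hold.*

(a) *The set $\mathcal C$ contains a $p\times d$ matrix within $\epsilon_n$ of $B_0$. In particular, $\widehat d\le d$.*

(b) *Every $A\in\mathcal C$ satisfies $\Delta^2(A)\le KL^2r_n$. In particular, $\widehat d=d$ if $\Delta_d^2>KL^2r_n$.*

(c) *If $\widehat d=d\ge1$, then, with the expectation taken over a new observation,*
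$$\sup_{t\le1}E\big[R_t\{\widehat\Lambda(t,\mathbf X)-\Lambda(t\mid\mathbf X)\}^2\big]\le KL^2\Big(n^{-2s/(2s+d)}+\frac\ell n\Big).$$

(d) *Suppose that $d\ge1$ and $s\ge d/2+1+\eta$. If $A\in\mathcal C\cap\mathcal G_d$ and $\gamma\in(0,1]$ satisfy $\Delta^2(A)\ge\gamma\|\Pi_A-\Pi_{B_0}\|^2$, then*
$$\|\Pi_A-\Pi_{B_0}\|^2\le\frac{KL^2}{n\gamma}\Big\{\ell+\sqrt\ell\,\Big(\frac{L^2\widehat\kappa}\gamma\Big)^{d/(4s-4)}\Big\}.$$

Part (a) makes $\mathcal C$ a confidence set, up to the mesh of the net, without any identification condition. The first rate in (c) is the usual one for $d$ covariates (Stone (1982)). If $\gamma$, $L$, and $\widehat\kappa$ are of constant order, the radius in (d) is of order $\sqrt{\ell/n}$.

**Corollary 1.** *Fix a law in $\mathcal P(d,s,L_0)$ with $d\le\bar d$, $s\ge d/2+\eta$, and $\Delta_d>0$.*

(i) *If $E\|\mathbf X\|<\infty$, $L=\log n$, and $\alpha=n^{-2}$, then almost surely $\widehat d=d$ for all large $n$.*

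(ii) *If $\mathbf X$ is bounded, $L\ge\max(1,L_0)$ is fixed, and $\alpha=e^{-cn}$ with $c>0$ small enough, then $\mathrm{pr}(\widehat d\ne d)\le e^{-cn}$ for all large $n$.*

**Remark 1.** Under (i), any estimator designed for a known dimension keeps its limit law when it is run with $\widehat d$. For example, Zhao, Ma and Lu (2022) prove, under their regularity conditions and with $d$ known, that their estimator of the free entries of the basis is root-$n$ normal with the inverse efficient information as covariance. Under those additional conditions, the same holds after our selection. We do not prove a normal limit for $\widehat B$ itself, and (d) has an extra factor $\sqrt{\log n}$ relative to the root-$n$ rate.

## 4. Lower Bounds

The next theorem shows that the rates in (b) and (d), and the restriction on $s$, are not artifacts of the criterion.

**Theorem 2.** *Let $C\equiv1$ and $n\to\infty$.*

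(a) *Fix $d\ge1$, $s>d/2$, and $\epsilon_0>0$. Let $p>d$ and $\alpha$ vary subject to $\ell\le n^{1-\epsilon_0}$, and let $\mathbf X\sim N(0,I_p)$. There are $c>0$ and a law $P_0$ with constant hazard at most one such that, for every estimator $\widetilde d$ with $P_0(\widetilde d=d)\le\alpha$, some $P\in\mathcal P(d,s,1)$ satisfies*
$$\Delta_d^2\ge cr_n,\qquad P(\widetilde d=d)\le\alpha+o(1).$$

(b) *Fix $1\le d<p$, $s>d/2+1$, $\alpha$, and $A=(I_d,0)^{\rm T}$. Consider laws in $\mathcal P(d,s,1)$ with $\|\mathbf X\|^2\le d+1$. Let $\gamma_n\to0$ and $\varrho_n>0$ satisfy*
$$\gamma_n\ge n^{-(4s-4)/(4s+d)},\qquad\varrho_n^2=o\big(n^{-1}\gamma_n^{-1-d/(4s-4)}\big).$$
*Every level-$\alpha$ test of $B_0=A$ has power at most $\alpha+o(1)$ against some law with $\|\Pi_A-\Pi_{B_0}\|=\varrho_n$ and $\Delta^2(A)\ge\gamma_n\varrho_n^2$.*

(c) *Fix $1\le k<p$, $0<s'<k/2$, $s>0$, $\alpha$, and $\beta>4s'/(2s'+k)$. Consider covariate densities between $1/2$ and $3/2$ times the standard normal density. Suppose that $\mathrm{pr}(\widetilde d>k)\le\alpha$ throughout $\mathcal P(k,s',1)$. Then some law in $\mathcal P(k+1,s,1)$ satisfies*
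$$\Delta_{k+1}^2\ge n^{-\beta},\qquad\mathrm{pr}(\widetilde d>k)\le\alpha+o(1).$$

Part (a) shows that $r_n$ is sharp jointly in $n$, $p$, and $\alpha$. The bound is already in force without early censoring, so the worst covariate-dependent censoring does not change the order of the boundary for $\Delta_d$.

For fixed $p$ and $\alpha$, part (b) matches Theorem 1(d) up to logarithmic factors. In both statements, the identification inequality is imposed at the matrix being tested. Thus, over general covariate laws, the parametric order $1/(n\gamma)$ is not attainable under weak identification.

In (c), we may take $\beta<1$, whereas the exponent $4s/(4s+k+1)$ tends to one as $s$ grows. For large $\bar s$, therefore, no procedure satisfies both (a) and (b) of Theorem 1 over a range of smoothness that extends below half the dimension.

## 5. Discussion

The guarantees above need no model for the censoring time and no density for the covariates. They do need a bounded hazard on a finite interval. Our assumptions are thus not formally implied by those of Huang and Chan (2020), which are stated for cumulative quantities.

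The procedure searches a net whose size is exponential in $p$, and its constants are conservative. It establishes what is statistically attainable, and we have not studied it numerically. The bound $L$ is needed for the finite-sample statements, although Corollary 1(i) dispenses with it.

Three questions are left open: the boundary for a single known $s\le d/2$, adaptation down to exactly $d/2$, and the exact order when $d=p$, where we give only the upper bound.

## A. Appendix

### A.1. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The derivative of $\Lambda_A$ is $\lambda_A=E(R_t\lambda\mid U)/E(R_t\mid U)\in[0,L]$, where $0/0=0$. Hence $E\{R_t(\lambda-\lambda_A)\mid U\}=0$, and

$$E\{N_t\Lambda_A(Y\wedge t,U)\}=E\int_0^t\Lambda_AR_u\lambda\,du=E\int_0^t\Lambda_AR_u\lambda_A\,du=\tfrac12E\{\Lambda_A(Y\wedge t,U)^2\}.$$

Expanding the square gives (a). For (b), the integrand of $b_0^2(A)$ equals

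$$2\int_0^tE\{R_u(\Lambda-\Lambda_A)(\lambda-\lambda_A)\}\,du .$$

At each $u$, we may replace $\Lambda_A$ by any square-integrable function of $U$. Now apply the Cauchy–Schwarz inequality and $|\lambda-\lambda_A|\le L$. ∎

*Proof of Proposition 2.* The definitions give

$$\dot e=\boldsymbol\lambda_2-\Phi_2\dot G,\qquad\Phi_2^*\dot e=\nu\dot G.\tag{A.1}$$

Since $\mathbf R_2(t)\Phi_2(u)=\Phi_2(t)$ for $u\le t$, integration of the first equation gives the first assertion. The vector $\dot e$ is supported on the current risk set. Therefore

$$\boldsymbol\Lambda^{\rm T}\dot e=(e+\Phi_2G)^{\rm T}\dot e=e^{\rm T}\dot e+\nu\langle G,\dot G\rangle=\dot{\mathcal E}/2 .\qquad∎$$

### A.2. Notation

In A.2–A.4, $K$ denotes a constant depending only on $(\bar d,\bar s,\eta)$, and $n\ge n_0$. Note that $z\le K\ell$. Put

$$\mathbf M_a(t)=\mathbf N_a(t)-\int_0^t\boldsymbol\lambda_a\,du,\qquad\mathcal E_w=\max_{t\le1}\mathcal E(t).$$

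For an operator $F$ and $\mu>0$, let $D(F,\mu)=\mathrm{tr}\{F^*F(F^*F+\mu)^{-1}\}$. This quantity increases with $F^*F$.

When working with one half of the sample, we use its natural filtration, enlarged at time zero by all covariates and all data in the other half. By A1, $\mathbf M_a$ is a martingale in this filtration. No two failures coincide. For a bounded predictable vector $y$, the process

$$\exp\Big\{\int_0^ty^{\rm T}d\mathbf N_a-\int_0^t(e^y-1)^{\rm T}\boldsymbol\lambda_a\,du\Big\}$$

is therefore a nonnegative local martingale started at one. By the maximal inequality, with probability at least $1-e^{-z}$,

$$\int_0^ty^{\rm T}d\mathbf N_a\le\int_0^t(e^y-1)^{\rm T}\boldsymbol\lambda_a\,du+z\quad\text{for all }t\le1.\tag{A.2}$$

### A.3. Preliminary Lemmas

**Lemma 1.** *Let $W(u)$ be a predictable linear map from $\mathbb R^m$ to a separable Hilbert space, with columns $W_i$. Suppose that*
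$$\|W\|^2\le\tau,\qquad\sum_i\|W_i\|^2\le\tau D,\qquad\max_i\|W_i\|^2\le\tau/z,$$
*where $\tau$ and $D$ are known at time zero. With probability at least $1-2e^{-z}$,*
$$\sup_{t\le1}\Big\|\int_0^tW\,d\mathbf M_a\Big\|^2\le19\tau L(D+z).$$

*Proof.* Take $\tau=1$, and call the integral $\xi(t)$. Pathwise,

$$\|\xi(t)\|^2=2\int_0^t\langle\xi(u-),W\,d\mathbf M_a\rangle+\sum_i\int_0^t\|W_i\|^2\,dN_{iu}.$$

By (A.2) and $e^y-1\le2y$ on $[0,1]$, the last term is at most $2LD+z$.

Put $\rho=19L(D+z)$ and $\vartheta=\{z/(L\rho)\}^{1/2}$. Apply (A.2) to

$$y_i=\vartheta\langle\xi(u-),W_i\rangle1\{\|\xi(u-)\|^2\le\rho\}.$$

Here $|y_i|\le1$ and $\sum_iy_i^2\le z/L$. Since $e^y-1-y\le y^2$ on $[-1,1]$, we get $\int y^{\rm T}d\mathbf M_a\le2z$. If $\|\xi\|^2$ ever exceeded $\rho$, then at the first passage time we would have

$$\rho\le4\sqrt{L\rho z}+2LD+z\le\rho/2+9Lz+2LD,$$

which is false. ∎

**Lemma 2.** *Let $\zeta_i=\zeta(\mathbf X_i)$ take values in the unit ball of a Hilbert space, and put $S_a(t)=\sum_{i\in I_a}R_{it}\zeta_i\otimes\zeta_i$. With probability at least $1-n^2e^{-z}$,*
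$$S_2(t)\preceq3S_1(t)+\mu_0\quad\text{for all }t .$$
*The same statement holds with the halves exchanged.*

*Proof.* Pair the two halves, and condition on the unordered pairs. Then $S=S_1+S_2+\mu_0$ is fixed. Moreover, $S^{-1/2}(S_2-S_1)S^{-1/2}=\sum_l\varepsilon_lA_l$ is a Rademacher series on a space of dimension at most $n$.

Each $A_l$ is a difference of two positive operators of norm at most $1/\mu_0$, and the sum of all these operators is at most $I$. Hence $\|\sum_lA_l^2\|\le2/\mu_0$. Theorem 4.1 of Tropp (2012) states that, for fixed self-adjoint matrices of order $n$,

$$\mathrm{pr}\Big\{\lambda_{\max}\Big(\sum_l\varepsilon_lA_l\Big)\ge y\Big\}\le n\exp\Big(-\frac{y^2}{2\|\sum_lA_l^2\|}\Big).$$

At $y=1/2$, this bound is at most $ne^{-z}$. Outside that event, $S_2-S_1\preceq S/2$, which is the claim at the given $t$. There are at most $n$ nonempty risk sets. ∎

**Lemma 3.** *Let $1\le k\le\bar d$ and $s_k\le\sigma\le\bar s$. Take at most $n$ pairs $u_i,v_i$ in the unit ball of $\mathbb R^k$, and let $Fg=\{g(u_i)-\iota g(v_i)\}_i$ on $\mathbb H_{k,\sigma}$. If $\iota=0$, then*
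$$D(F,\mu)\le K\{1+(n/\mu)^{k/(2\sigma)}\}.$$
*If $\iota=1$ and $\sigma\ge k/2+1+\eta/2$, then*
$$D(F,\mu)\le K\Big\{1+\Big(\sum_i\|u_i-v_i\|^2/\mu\Big)^{k/(2\sigma-2)}\Big\}.$$

*Proof.* Multiply $g$ by a fixed smooth cutoff that equals one on the unit ball and is supported in $(-\pi,\pi)^k$. Expand the product in the real trigonometric basis $\{\chi_l:l\in\mathbb Z^k\}$. On the ball, this gives

$$g=\sum_l(\mathcal Tg)_l(1+\|l\|^2)^{-\sigma/2}\chi_l .$$

The map $\mathcal T$ into square-summable sequences has norm at most $K$. This follows from Leibniz's rule at integer orders and interpolation.

Thus $F=\widetilde F\mathcal T$ and $FF^*\preceq K\widetilde F\widetilde F^*$. Concavity of $y/(y+\mu)$ gives

$$D(F,\mu)\le\sum_l\min\{1,K\|\widetilde F_l\|^2/\mu\},$$

where $\widetilde F_l$ is the $l$th column. Its squared norm is at most $Kn(1+\|l\|^2)^{-\sigma}$ when $\iota=0$. It is at most $K(1+\|l\|^2)^{1-\sigma}\sum_i\|u_i-v_i\|^2$ when $\iota=1$. Finally,

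$$\sum_l\min\{1,y(1+\|l\|^2)^{-q}\}\le K(1+y^{k/(2q)})\quad\text{for }q\ge k/2+\eta/2 .\qquad∎$$

For a working model $w$ and a candidate $j$, consider the representation

$$\lambda(t\mid\mathbf X_i)=\langle a_t,\Xi_i\rangle+\langle a'_t,\Psi_{A,\sigma}(\mathbf X_i)\rangle+r_{it},\qquad\|a_t\|,\|a'_t\|\le L,\quad|r_{it}|\le L/n,\tag{A.3}$$

for all $i$ and $t$.

**Lemma 4.** *For each $(w,j)$, the following hold outside an event of probability at most $(n^2+6)e^{-z}$.*

(i) *If (A.3) holds with $a_t=0$, then $\sup_tZ_j(t)\le L\nu$.*

(ii) *If (A.3) holds and $\sup_tZ_j(t)\le L\nu$, then*
$$\mathcal E_w\le KL^2(\mu+\nu D_j/\mu),\qquad\text{where }D_j=D\{F_1(0),\mu\}.$$

*Proof.* We have $e^{\psi(y)}-1=y+y^2/2$. Also $e^{-\psi(y)}-1\le-y+y^2/2$, because $(1+y+y^2/2)(1-y+y^2/2)\ge1$. Apply (A.2) to $\pm\psi(Q_2f_j)$, and use $Q_2^2\preceq Q_2$ and $\lambda\le L$. For all $t$,

$$\int_0^t\Big(f_j^{\rm T}\dot e-\frac{3L}2\|f_j\|_{Q_2}^2\Big)du-z\ \le\ Z_j(t)\ \le\ \int_0^t\Big(f_j^{\rm T}\dot e-\frac L2\|f_j\|_{Q_2}^2\Big)du+z.\tag{A.4}$$

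Under (A.3), write $\boldsymbol\lambda_a=F_aa_t+\rho_a$. By (3.1), $\|\rho_a\|_{Q_a}^2\le L^2(\nu+1)$.

In case (i), $\dot e=Q_2\rho_2$. The right side of (A.4) is then at most

$$\frac1{2L}\int_0^1\|\rho_2\|_{Q_2}^2\,du+z\le\frac{L(\nu+1)}2+z\le L\nu .$$

We prove (ii) in four steps.

*Step 1: comparison of the halves.* Let $J_a=F_a^*Q_aF_a$ and $H=(J_1+\mu)^{-1}$. Apply Lemma 2 to $\zeta_i=\{\Xi_i,\Psi_{A,\sigma}(\mathbf X_i)\}/\sqrt5$. For all $g$, $g'$, and all times,

$$\|F_2g-\Phi_2g'\|^2\le3\|F_1g-\Phi_1g'\|^2+5\mu_0(\|g\|^2+\|g'\|^2).$$

Adding $\nu\|g'\|^2$ and minimizing over $g'$ gives

$$J_2\preceq6(J_1+\mu).\tag{A.5}$$

In the applications of Lemma 1 below, multiply the integrand by the predictable indicator that (A.5) holds at the current time. On the event just obtained, this changes nothing.

Put $V=F_2HF_1^*Q_1$ and $\Gamma=Q_1F_1HF_1^*Q_1$. By (A.5), $V^{\rm T}Q_2V\preceq6\Gamma$. Also,

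$$y^{\rm T}(Q_1-\Gamma)y=\min_g\{\|y-F_1g\|_{Q_1}^2+\mu\|g\|^2\}.$$

This shows that $\Gamma\preceq I$. Take $y$ to be the coordinate vector of a subject at risk, and use (3.1), keeping only that subject's squared residual. The minimum is then at least $(1+5/\mu_0)^{-1}$. Hence $\Gamma_{ii}\le5/\mu_0\le1/z$. For subjects not at risk, $\Gamma_{ii}=0$. Finally, $\mathrm{tr}\,\Gamma\le\mathrm{tr}(HJ_1)\le D_j$.

*Step 2: the estimated weight.* Let $b=V\boldsymbol\lambda_1-\boldsymbol\lambda_2$. Since the risk sets decrease,

$$\frac{f_j(t)}\theta=\mathbf R_2(t)\Big\{\boldsymbol\Lambda(t)+\int_0^tb\,du+\int_0^tV\,d\mathbf M_1\Big\}.\tag{A.6}$$

By (A.3), $b=F_2(-\mu Ha_t+HF_1^*Q_1\rho_1)-\rho_2$. Using (A.5) and $\|H^{1/2}F_1^*Q_1^{1/2}\|\le1$, we obtain

$$\|b(u)\|_{Q_2(u)}\le KL\sqrt\mu .$$

Proposition 2 and (3.1) give $\|\boldsymbol\Lambda(t)\|_{Q_2(t)}^2\le\mathcal E_w$.

For the martingale term, define a map into $L^2([0,1];\mathbb R^m)$ by

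$$W(u)y=\{1(t\ge u)Q_2(t)^{1/2}V(u)y\}_{t\in[0,1]}.$$

Monotonicity of $Q_2$ gives $W^*W\preceq6\Gamma$, so Lemma 1 applies with $\tau=6$ and $D=D_j$. Combining the three bounds, and using monotonicity again for $b$, yields

$$\theta^{-2}\int_0^1\|f_j\|_{Q_2}^2\,dt\le2\mathcal E_w+KL^2\mu+KLD_j.\tag{A.7}$$

*Step 3: the drift.* Let $t^*$ be the first maximizer of $\mathcal E$, and put $v(u)=\{e(t^*)-e(u)\}1(u\le t^*)$. Both are determined by the second half of the sample.

The vector $v(u)$ is supported on the risk set at time $u$. By (A.1), $\Phi_2(u)^*v(u)=\nu\{G(t^*)-G(u)\}$ for $u\le t^*$. Thus, for all $y$ and $g$,

$$y^{\rm T}v(u)=(\mathbf R_2y-\Phi_2g)^{\rm T}v(u)+\nu\langle g,G(t^*)-G(u)\rangle .$$

The Cauchy–Schwarz inequality and (3.1) give $|y^{\rm T}v(u)|\le2\mathcal E_w^{1/2}\|y\|_{Q_2(u)}$.

By (A.6), Proposition 2, and Fubini's theorem,

$$\theta^{-1}\int_0^{t^*}f_j^{\rm T}\dot e\,du=\frac{\mathcal E_w}2+\int_0^1v^{\rm T}b\,du+\int_0^1v^{\rm T}V\,d\mathbf M_1 .$$

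The first integral is at most $KL(\mu\mathcal E_w)^{1/2}$ in absolute value. For the second, $V^{\rm T}vv^{\rm T}V\preceq24\mathcal E_w\Gamma$. Lemma 1 with $\tau=24\mathcal E_w$ and $D=1$ bounds its absolute value by $K(Lz\mathcal E_w)^{1/2}$. Consequently,

$$\theta^{-1}\int_0^{t^*}f_j^{\rm T}\dot e\,du\ge\mathcal E_w/4-KL^2\mu.\tag{A.8}$$

*Step 4: conclusion.* Insert (A.7) and (A.8) into the left side of (A.4). Since $3L\theta\le1/8$,

$$L\nu+z\ge\theta\big(\mathcal E_w/8-KL^2\mu-KL\nu D_j/\mu\big).$$

Because $(L\nu+z)/\theta\le48L^2\mu$, this proves (ii). We used (A.2) twice, Lemma 2 once, and Lemma 1 twice. None of the exceptional events depends on the representation (A.3). ∎

**Lemma 5.** *For each $w=(A,\sigma,\nu)$, outside an event of probability at most $(n+1)(n^2+4)e^{-z}$,*

$$n\Delta^2(A)\le K(\mathcal E_w+L^2\nu),$$

$$n\sup_tE\big[R_t\{\widehat\Lambda_w(t,\mathbf X)-\Lambda(t\mid\mathbf X)\}^2\big]\le K\big[\mathcal E_w+L^2\nu+LD\{\Phi_2(0),\nu\}\big].$$

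*Proof.* Fix $t\in\{0,1/n,\dots,1\}$. Apply Lemma 2, with the halves exchanged, to

$$\zeta_i=\{\Lambda(t\mid\mathbf X_i)/L,\ \Psi_{A,\sigma}(\mathbf X_i)\}/\sqrt2 .$$

Evaluate the resulting inequality at $\{L,-G(t)\}$. By Proposition 2,

$$\sum_{i\in I_1}R_{it}\{\Lambda(t\mid\mathbf X_i)-\langle G(t),\Psi_{A,\sigma}(\mathbf X_i)\rangle\}^2\le3\mathcal E_w+2L^2\mu_0.\tag{A.9}$$

The same inequality gives $\Phi_1^*\Phi_1\preceq3(\Phi_2^*\Phi_2+\nu)$ at all times. For $u\le t$, let

$$W(u)=\Phi_1(t)\{\Phi_2(u)^*\Phi_2(u)+\nu\}^{-1}\Phi_2(u)^*,$$

multiplied by the indicator of that comparison at time $u$. Then $W^*W\preceq3\Phi_2(\Phi_2^*\Phi_2+\nu)^{-1}\Phi_2^*$. The matrix $\Phi_2(\Phi_2^*\Phi_2+\nu)^{-1}\Phi_2^*$ has norm at most one, diagonal entries at most $1/\nu$, and trace at most $D\{\Phi_2(0),\nu\}$. Lemma 1, applied to $\mathbf M_2$, gives

$$\|\Phi_1(t)\{\widehat G_w(t)-G(t)\}\|^2\le KL[D\{\Phi_2(0),\nu\}+z].\tag{A.10}$$

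Both $G(t)$ and $\widehat G_w(t)$ depend only on the second half. Truncating their values to $[0,L]$ reduces the errors. Given the second half, the resulting squared errors on $I_1$, weighted by $R_{it}$, are independent and identically distributed in $[0,L^2]$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, a sum of $m$ such variables is at least half its mean minus $L^2z$, except with probability $e^{-z}$. Applying this twice, together with (A.9) and (A.10), proves both bounds at time $t$.

For other times, round down to the grid. This increases $R_t$ and changes $\Lambda$ by at most $L/n$. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* There are at most $n|\mathcal G|$ working models and $n|\mathcal G|^2$ pairs $(w,j)$. By the choice of $z$, Lemmas 4 and 5 hold for all of them with probability at least $1-\alpha$. We work on this event and on $\{\max_i\|\mathbf X_i\|\le n^2\}$.

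Since $1-\cos y\le2|y|^\eta$, the formula for the kernel gives

$$|g(u)-g(v)|\le K\|g\|_{d,s_d}\|u-v\|^{\eta/2}.$$

Let $B_*\in\mathcal G_d$ be within $\epsilon_n$ of $B_0$. Then

$$\big|\lambda(t\mid\mathbf X_i)-g_t\{\varphi(B_*^{\rm T}\mathbf X_i)\}\big|\le KLn^{-2}\le L/n.\tag{A.11}$$

Let $\sigma_*$ be the largest element of $\Sigma_d$ not exceeding $s$. As $s-\sigma_*\le1/\log n$, replacing $\sigma_*$ by $s$ in the exponents below costs only a constant factor.

(a) By (A.11) and Lemma 4(i), $\mathrm{LF}(B_*,\sigma,\nu)\le1$ for every $\sigma\in\Sigma_d$ with $\sigma\le s$ and every $\nu\in\mathcal M$. In particular, $B_*\in\mathcal C$.

Part (b) is trivial if $d=0$. If $\mu_0>n$, then $\ell/n\ge1/K$. In that case (b)–(d) hold because $\Delta^2(A)$ and the loss in (c) are at most $L^2$. Assume from now on that $d\ge1$ and $\mu_0\le n$.

(b) Let $A\in\mathcal C\cap\mathcal G_k$ and $w=(A,s_k,\mu_0)$. Take $j=(B_*,0,\sigma_*,\mu)$, where $\mu$ is the least element of $\mathcal M$ with

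$$\mu\ge n(\sqrt{\mu_0}/n)^{4s/(4s+d)}.$$

Then $\mu\le Knr_n$ and $\mu_0(n/\mu)^{d/(2s)}\le\mu^2$. By (A.11), representation (A.3) holds with $a_t=g_t$ and $a_t'=0$. Lemmas 3, 4(ii), and 5 give

$$n\Delta^2(A)\le KL^2(\mu+\mu_0D_j/\mu)\le KL^2\mu\le KL^2nr_n .$$

If $\Delta_d^2>KL^2r_n$, no member of $\mathcal C$ has fewer than $d$ columns, so $\widehat d=d$ by (a).

(c) By the proof of (a), the pair $(B_*,\sigma_*)$ is eligible in Step c. Hence $\widehat\sigma\ge\sigma_*$, and

$$\widehat\nu:=\nu_{d,\widehat\sigma}\le\nu_*:=\nu_{d,\sigma_*}\le K(n^{d/(2s+d)}+\ell).$$

Take $w=(\widehat B,\widehat\sigma,\widehat\nu)$ and $j=(B_*,0,\sigma_*,\nu_*)$. Lemma 3 and the definition of $\nu_{k,\sigma}$ give $D_j\le K\nu_*$ and $D\{\Phi_2(0),\widehat\nu\}\le K\widehat\nu$. Lemma 4(ii) then gives $\mathcal E_w\le KL^2\nu_*$, and Lemma 5 proves the claim.

(d) Put $\varrho=\|\Pi_A-\Pi_{B_0}\|$. We may assume $\varrho\ge\epsilon_n$, since otherwise the bound is immediate. By aligning principal vectors, choose an orthogonal matrix $O$ with $\|A-B_0O\|\le\sqrt2\varrho$. Choose $B\in\mathcal G_d$ within $\epsilon_n$ of $B_0O$.

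The function $g_t(O\,\cdot)$ has the same norms as $g_t$, and $\varphi$ commutes with rotations. As in (A.11), representation (A.3) therefore holds for $w=(A,s_d,\mu_0)$ and $j=(B,1,\sigma_*,\mu)$, with $a_t=a_t'=g_t(O\,\cdot)$. Also,

$$\sum_i\|\varphi(B^{\rm T}\mathbf X_i)-\varphi(A^{\rm T}\mathbf X_i)\|^2\le Kn\widehat\kappa\varrho^2,\qquad\widehat\kappa\le n^4 .$$

Lemmas 3–5 give, for a constant $K_1\ge1$ and every $\mu\in\mathcal M$,

$$n\gamma\varrho^2\le K_1L^2(\mu+\mu_0D_j/\mu),\qquad D_j\le K\{1+(n\widehat\kappa\varrho^2/\mu)^{d/(2s-2)}\}.$$

Let $\mu'=n\gamma\varrho^2/(2K_1L^2)$, which is at most $n$. If $\mu'<\mu_0$, the claim follows. Otherwise, choose $\mu\in\mathcal M\cap(\mu'/2,\mu']$. The first inequality then gives $\mu^2\le\mu_0D_j$, and hence

$$(\mu')^2\le K\ell\{1+(L^2\widehat\kappa/\gamma)^{d/(2s-2)}\}.$$

This proves (d). ∎

*Proof of Corollary 1.* We may lower $s$ to $\bar s$ if necessary. In (i), $L\ge L_0$ for large $n$ and $L^2r_n\to0$. Moreover, $E\|\mathbf X\|<\infty$ implies $\sum_nn\,\mathrm{pr}(\|\mathbf X\|>n^2)<\infty$. The Borel–Cantelli lemma applies. In (ii), $r_n=c+o(1)$, so any $c<\Delta_d^2/(KL^2)$ suffices. ∎

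### A.5. Proof of Theorem 2

Constants may now depend on the fixed parameters of the theorem. Parts (a) and (b) use the random-sign method of Ingster and Suslina (2003). The coupling of the covariate density with the link in (c) follows an idea of Robins et al. (2009).

*Common construction.* Fix a small constant hazard $\lambda_*>0$. For a small function $f(\mathbf x)=F(B^{\rm T}\mathbf x)$, take the survival function on $[0,1]$ to be $e^{-\lambda_*t}\{1-tf(\mathbf x)\}$. Its hazard is $\lambda_*+f/(1-tf)$. The likelihood ratio of one observation with respect to $f=0$ is

$$1+f(\mathbf X)W,\qquad W=\delta/\lambda_*-Y .$$

When $f=0$, the variable $W$ is bounded, has mean zero and variance $\varsigma^2$, and is independent of $\mathbf X$.

Suppose that $F$ is smooth and supported in $[-2,2]^d$, and that its derivatives of each order $i$ are $O(\rho h^{-i})$, with $h\le1$ and $\rho\to0$. The same derivative bounds hold for $\{F/(1-tF)\}\circ\varphi^{-1}$, uniformly in $t$. By interpolation, its Sobolev norm of order $s$ is $O(\rho h^{-s})$. Add to it $\lambda_*$ times a smooth cutoff equal to one on the unit ball. The law then belongs to $\mathcal P(d,s,1)$, provided that $\lambda_*$ and $\rho h^{-s}$ are small enough.

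Suppose also that the covariate density is at least half the standard normal density. If $A$ has fewer than $d$ columns, there is a unit vector $a\in\mathbb R^d$ with $A^{\rm T}Ba=0$. Any function of $A^{\rm T}\mathbf x$ has the same value at $\mathbf x$ and $\mathbf x+\upsilon Ba$. We have $\Lambda(1\mid\mathbf x)=\lambda_*-\log\{1-f(\mathbf x)\}$, and $E(R_1\mid\mathbf X)$ is bounded below. Comparing the two points, for $\upsilon$ in any fixed bounded range, gives

$$\Delta^2(A)\ge c\int\{F(u+\upsilon a)-F(u)\}^2\,du.\tag{A.12}$$

Finally, let $\bar P$ be a mixture of sample laws over $f$, with a common covariate law, and let $P_0$ correspond to $f=0$. If $f$ and $f'$ are independent draws, then

$$1+\chi^2(\bar P,P_0)\le E_{f,f'}\exp[n\varsigma^2E\{f(\mathbf X)f'(\mathbf X)\}].\tag{A.13}$$

By the Cauchy–Schwarz inequality, an event of $P_0$-probability at most $\alpha$ has $\bar P$-probability at most $\alpha+(\alpha\chi^2)^{1/2}$.

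*Proof of (a).* Let $1/h=\lceil r_n^{-1/(2s)}\rceil$ and $\rho=c_2h^s$, with $c_2$ to be chosen small. The condition on $\ell$ gives $h\le n^{-c_1}$ for some $c_1>0$. Choose an integer $q\ge1+4/c_1$.

Let $\phi=\partial_d^q\phi_0$, where $\phi_0$ is a nonzero smooth function supported in the open ball of radius $1/8$. For independent random signs $\omega_j$, put

$$F_\omega(u)=\rho\sum_{j\in\{1,\dots,1/h\}^d}\omega_j\phi(u/h-j).$$

Write $\mathbf X'=(X_d,\dots,X_p)^{\rm T}$, and take $B^{\rm T}\mathbf X=(X_1,\dots,X_{d-1},v^{\rm T}\mathbf X')^{\rm T}$, with $v$ uniform on the unit sphere. All these laws belong to $\mathcal P(d,s,1)$.

A shift of length $h/4$ carries the support of each bump outside the supports of all bumps. Thus (A.12) gives $\Delta_d^2\ge c\rho^2$, which is at least a constant times $r_n$.

Given $v$ and $v'$, we have $E(ff')=\rho^2\omega^{\rm T}M\omega'$ for a matrix $M$ of order $h^{-d}$. Disjointness of the supports and the Cauchy–Schwarz inequality give $\|M\|\le Kh^d$. We may either bound $|\omega^{\rm T}M\omega'|$ by $K$, or average over $\omega'$ using $\cosh y\le e^{y^2/2}$. These two bounds show that the average over the signs in (A.13) is at most

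$$\exp\{K\min(n\rho^2,n^2\rho^4h^d)\}\le\exp(Kc_2^2\ell).\tag{A.14}$$

For the last inequality, use the first entry of the minimum when $\ell/n$ is the larger term in $r_n$, and the second entry otherwise.

Suppose next that $1-(v^{\rm T}v')^2>h$. The joint normal density of $(v^{\rm T}\mathbf X',v'^{\rm T}\mathbf X')$ then has a $q$th derivative in its first argument bounded by $Kh^{-(q+1)/2}$. Integrating by parts $q$ times gives

$$|E(ff')|\le K\rho^2h^{(q-1)/2}\le Kn^{-2}.$$

The variable $1-(v^{\rm T}v')^2$ has the $\mathrm{Beta}\{(p-d)/2,1/2\}$ law, which is stochastically larger than $\mathrm{Beta}\{(p-d)/2,1\}$. It is therefore at most $h$ with probability at most $h^{(p-d)/2}$. Since $p-d\ge p/(d+1)$, (A.13) and (A.14) give

$$\chi^2\le o(1)+n^{-c_1p/(2d+2)}\exp(Kc_2^2\ell).$$

Choose $c_2$ so that $Kc_2^2\le\min\{1,c_1/(4d+4)\}$. Then $\alpha\chi^2\to0$, which proves (a).

*Proof of (b).* Let $1/h=\lfloor c_3\gamma_n^{-1/(2s-2)}\rfloor$. Take $\mathbf X=(U^{\rm T},V,0,\dots,0)^{\rm T}$, where $U$ is uniform on $\{hj:j\in\{1,\dots,1/h\}^d\}$ and $V$ is an independent random sign. The conditions on $\gamma_n$ and $\varrho_n$ imply $\varrho_n=o(h)$.

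Let $\sin\vartheta=\varrho_n$, and choose $B$ so that

$$B^{\rm T}\mathbf X=(U_1,\dots,U_{d-1},U_d\cos\vartheta+V\sin\vartheta)^{\rm T}.$$

Then $\|\Pi_A-\Pi_B\|=\varrho_n$. Put $S=\mathrm{diag}(1,\dots,1,1/\cos\vartheta)$. Let $\phi$ be smooth, supported in the ball of radius $1/2$, and equal to $u_d$ near the origin. Define

$$F_\omega(u)=c_2h^s\sum_j\omega_j\phi(Su/h-j).$$

For small $c_2$, these laws belong to $\mathcal P(d,s,1)$. For large $n$,

$$f(\mathbf X)=a_n\,\omega_{U/h}V,\qquad a_n=c_2h^{s-1}\tan\vartheta .$$

Since $A^{\rm T}\mathbf X=U$, comparison of $V=1$ with $V=-1$ gives $\Delta^2(A)\ge ca_n^2$. This is at least $\gamma_n\varrho_n^2$ if $c_3$ is small enough.

The law with $f=0$ satisfies A2 with $B_0=A$. By (A.13),

$$1+\chi^2\le\exp(Kn^2a_n^4h^d)\le\exp\big\{Kn^2\varrho_n^4\gamma_n^{2+d/(2s-2)}\big\}\to1 .$$

This proves (b).

*Proof of (c).* Let $U=(X_1,\dots,X_k)^{\rm T}$ and $V=X_{k+1}$. Choose $b$ with $2/(k+2s')<b<\beta/(2s')$, and put $h=n^{-b}$ and $\rho=c_2h^{s'}$. Since $s'<k/2$, we have $bk>1$.

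Fix three nonzero smooth functions. The first, $\zeta$, is supported in $[0,1]^k$. The second, $\chi$, is odd, bounded by one, and supported in $[-1,1]$. The third, $\phi$, equals one on $[-1/2,1/2]^k$ and is supported in $[-1,1]^k$. Let $j(U)$ be the lattice point nearest to $U/h$.

Given random signs $\omega_j$, let the covariate density, relative to the standard normal density, be

$$1+\tfrac12\omega_{j(U)}\chi(V)1(U\in[0,1]^k).$$

Consider the two mixtures generated by

$$f_0=\rho\zeta(U)\sum_j\omega_j\phi(U/h-j),\qquad f_1=\tfrac12\rho\zeta(U)\chi(V).$$

The first is supported on $\mathcal P(k,s',1)$. For large $n$, the second is supported on $\mathcal P(k+1,s,1)$. Apply (A.12) to $f_1$, with a fixed shift longer than the diameter of its support in $(U,V)$. This gives $\Delta_{k+1}^2\ge c\rho^2\ge n^{-\beta}$ for large $n$.

Under both mixtures, the $U_i$ are standard normal and independent of the signs. Condition on them. Observations outside the cube have the same law under both mixtures and do not involve the signs.

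Join two observations in the cube when $\|U_i-U_{i'}\|_\infty\le2h$. Distinct connected components involve disjoint sets of signs, and so are independent. An isolated observation has density

$$1+\tfrac12\rho\zeta(U)\chi(V)W$$

under both mixtures, relative to the normal law with constant hazard. For a component of size at most a fixed $q_0$, the two densities are bounded below and differ by at most $K\rho$. Their squared Hellinger distance is therefore at most $K\rho^2$.

The probability that some component has more than $q_0$ points is at most $Kn(nh^k)^{q_0}$. It tends to zero for a large fixed $q_0$, because $bk>1$. The expected number of components with at least two points is at most $Kn^2h^k$.

Squared Hellinger distance is subadditive over independent components. The total variation distance between the mixtures is thus at most

$$o(1)+K(n^2h^k\rho^2)^{1/2}=o(1)+O\big(n^{1-b(k+2s')/2}\big)\to0 .$$

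Hence $\{\widetilde d>k\}$ has probability at most $\alpha+o(1)$ under the second mixture, and so under at least one of its members. ∎
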